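# The complexity of the nonlinear round-trip ℓ-center problem on a tree with cost functions given by an oracle

Claude

*Autonomous unpublished manuscript*

ABSTRACT

In the round-trip ℓ-center problem, ℓ depots on a tree with n vertices serve m transport jobs, and the largest job cost is to be minimized. Each cost is an increasing function of the distance traveled. We assume that these functions are accessible only through evaluations of the functions, their inverses, and the inverses of sums of two inverses. Kolen's algorithm makes Θ(m²) such evaluations. We prove that for 1 ≤ ℓ ≤ m/2 an expected number of Θ(m·min{ℓ, log m}) evaluations is necessary and sufficient for randomized algorithms. The associated covering problem needs only m. The lower bound persists for convex costs and for approximation within any prescribed factor. We also give an algorithm whose expected running time, at unit cost per evaluation, is optimal up to an inverse Ackermann factor when log m ≤ ℓ ≤ m/2.

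KEY WORDS & PHRASES: *location theory, round-trip, ℓ-center problem, lower bounds, parametric search*

## 1. INTRODUCTION

A carrier has m jobs, and job i consists of collecting a load at $p_i$ and delivering it at $q_i$. Each job is done by a vehicle that starts and ends at one of ℓ depots, and each job has its own tariff. To decide whether the depots can be placed so that no job costs more than a given amount, the carrier has to consult every tariff once. The least such amount can be found by a binary search, which consults every tariff a logarithmic number of times. We show that this repetition cannot be avoided.

Let T be a tree with n vertices and distance function d. Let $p_i,q_i$ be vertices, and let $f_i$ be a strictly increasing continuous function from ℝ onto ℝ (i = 1,…,m). The *round-trip ℓ-center problem* is to compute

$$r^*=\min_{X\subseteq T,\ |X|\le \ell}\ \max_{1\le i\le m}\ \min_{x\in X} f_i\big(d(p_i,x)+d(q_i,x)\big),$$

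where depots may lie inside edges. The tree and the pairs are given explicitly. The functions are accessed by *evaluations*, each of which returns one value

$$f_i(t),\qquad f_i^{-1}(t)\qquad\text{or}\qquad (f_i^{-1}+f_j^{-1})^{-1}(t)$$

for indices and a real number t chosen by the algorithm.

With these operations KOLEN [7] solves the problem in O(m·max{m,n}·log m) time and Θ(m²) evaluations. His work extends that of TANSEL, FRANCIS, LOWE & CHEN [12] on the case $p_i=q_i$. For that case with linear costs, FREDERICKSON [4] gives a linear time algorithm for equal weights, and WANG & ZHANG [14] give an O(n log n) algorithm for arbitrary weights. Related round-trip models with linear costs are treated by TAMIR & HALMAN [11].

The parametric search of MEGIDDO [10] turns a feasibility test into an optimization algorithm, usually at the price of logarithmic factors. CHAN [2] removes these factors for many problems by randomization. We know of no earlier superlinear lower bound for the present problem.

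Let $SP_i$ be the path from $p_i$ to $q_i$, and let $d_{ij}$ be the distance between $SP_i$ and $SP_j$. Define the *radius* and the *region* of job i by

$$\rho_i(r)=\tfrac12\big[f_i^{-1}(r)-d(p_i,q_i)\big],\qquad T_i(r)=\{x\in T\mid d(x,SP_i)\le\rho_i(r)\}.$$

A depot x serves job i at cost at most r exactly when $x\in T_i(r)$. Specifying $f_i$ is equivalent to specifying the increasing bijection $\rho_i$. We call r *feasible* if $r\ge r^*$, and we put $r_0=\max_i f_i(d(p_i,q_i))$. We use the following form of Kolen's duality theorem.

**LEMMA 1.1** ([7], Lemma 2.3 and Theorem 3.2). *Let $r\ge r_0$. Then $T_i(r)$ meets $T_j(r)$ if and only if $\rho_i(r)+\rho_j(r)\ge d_{ij}$. Moreover, r is feasible if and only if no ℓ+1 of the regions are pairwise disjoint.*

Let $\beta_{ij}$ be the root of $\rho_i(r)+\rho_j(r)=d_{ij}$. By the lemma, $r^*=r_0$ or $r^*=\beta_{ij}$ for a pair with $d_{ij}>0$.

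In Section 2 we construct instances whose optimum encodes a string of bits.

In Section 3 we prove the lower bound Ω(m·min{ℓ, log m}) for ℓ ≤ m/2. The proof also covers queries much stronger than evaluations.

In Section 4 we give a fast feasibility test, and in Section 5 we use it to obtain matching upper bounds.

In Section 6 we discuss the meaning and the scope of the results.

## 2. A FAMILY OF ROUND-TRIP PROBLEMS

The construction has two parts. Jobs along a path add up the smallest radii in several groups of identical-looking jobs. Some groups contain one delayed job. Each delayed job carries one bit and can be recognized only for r in an interval determined by the preceding bits.

Fix positive integers K and w, and put

$$N=2K,\qquad B=2K+3,\qquad A=B^K,\qquad \Lambda=(N+3)A,\qquad \eta=\tfrac18 .$$

For $\omega\in\{0,1\}^K$ define the integers

$$c_k=A+\sum_{h=1}^{k}\omega_hB^{K-h}\qquad(0\le k\le K),$$

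$$y_k=c_{k-1}-(N-k)\,\omega_kB^{K-k}\quad(1\le k\le K),\qquad y_k=c_K\quad(K<k\le N).$$

Then $0<y_k\le c_K\le 2A-1$, and $c_K$ determines ω. In the sum of the $y_k$, the coefficient of $\omega_hB^{K-h}$ is $(K-h)-(N-h)+K=0$. Hence

$$y_1+\dots+y_N=NA\qquad\text{for every }\omega. \tag{1}$$

For $1\le k\le K$ define the open interval

$$W_k=\big(c_{k-1}-2KB^{K-k},\ c_{k-1}+3B^{K-k}\big).$$

It has length $B^{K-k+1}$, and different strings $(\omega_1,\dots,\omega_{k-1})$ give different multiples $c_{k-1}$ of this length. Therefore

$$\text{the intervals } W_k \text{ belonging to different }(\omega_1,\dots,\omega_{k-1})\text{ are disjoint.} \tag{2}$$

*The tree.* The *spine* is a path, identified with $[0,(2N+1)\Lambda]$. For s = 1,…,N, an edge of length 3A, called *leg* s, joins the spine point $v_s=(2s-1)\Lambda$ to a leaf $z_s$. The *height* of a point of leg s is its distance from $z_s$.

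*The spine jobs.* For every $\omega'\in\{0,1\}^K$, every $S\subset\{1,\dots,N\}$ and every $k\in\{1,\dots,N\}\setminus S$ there is a job of *type*

$$(s,\sigma,y)=\Big(|S|+1,\ \sum_{h\in S}y_h(\omega'),\ y_k(\omega')\Big).$$

This gives $K8^K$ jobs. By (1), every type satisfies $\sigma\ge0$ and $\sigma+y\le NA$. With $\gamma=3A-y-3\eta$, the job has end points

$$p=2(s-1)\Lambda+\sigma+3\eta+\gamma,\qquad q=2s\Lambda+\sigma+y-\gamma,$$

which we make vertices of the spine. Its radius is $\rho(r)=\min\{\gamma r,\ \gamma+\eta r/(2A)\}$.

We have $p\le v_s\le q$, and $\gamma\le\rho(r)\le\gamma+\eta$ for $1\le r\le2A$. For such r, the region consists of a spine interval containing $v_s$ and an upper part of leg s, where

- the left end of the interval lies in $2(s-1)\Lambda+\sigma+[2\eta,3\eta]$;
- the right end lies in $2s\Lambda+\sigma+y+[0,\eta]$;
- the lowest point on the leg has height in $y+[2\eta,3\eta]$.

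The region meets no other leg and does not contain the spine point 0.

*The local jobs.* Each leg s has w jobs with $p=q=z_s$. An instance is specified by a string ω and by local jobs $j_1,\dots,j_K$ on K different legs. All other local jobs have radius $\rho(r)=r$.

Put $e_k=c_{k-1}+2B^{K-k}$, so that $y_k\le c_K<e_k$. The radius of the *delayed job* $j_k$ equals r outside $(y_k,e_k+1)$. It equals $y_k+\eta$ at $r=e_k$, and it is linear on $[y_k,e_k]$ and on $[e_k,e_k+1]$. This function is strictly increasing, depends only on $\omega_1,\dots,\omega_k$, and satisfies

$$\rho_{j_k}(r)\le r\ \text{ for all } r,\qquad \rho_{j_k}(r)=r\ \text{ for } r\notin W_k. \tag{3}$$

The tree, all end points and the radii of the spine jobs are the same in every instance.

**LEMMA 2.1.** *For $\ell=2N-1$ we have $c_K<r^*\le c_K+\frac12$.*

PROOF. Put k(s) = k if leg s contains $j_k$, and give the other legs the labels K+1,…,N in any order.

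First let $r=c_K$. On each leg choose the delayed job if there is one, and any local job otherwise. The job chosen on leg s has radius at most $y_{k(s)}+\eta$. For each s choose also a spine job of type

$$\big(s,\ y_{k(1)}+\dots+y_{k(s-1)},\ y_{k(s)}\big).$$

Its region stays at height at least $y_{k(s)}+2\eta$, and consecutive chosen spine regions are at least η apart. We have found 2N disjoint regions, so r is infeasible.

Now let $r=c_K+\frac12$, and suppose that there are 2N disjoint regions. The local regions of leg s all contain $z_s$, and the spine regions with first parameter s all contain $v_s$. So exactly one region is taken from each of these 2N classes. Let the chosen spine jobs have types $(s,\sigma_s,y'_s)$.

Every local job on leg s has radius at least $y_{k(s)}$. If k(s) > K, its radius is $y_{k(s)}+\frac12$. By disjointness, the chosen local job has radius less than $y'_s+3\eta$. Since $3\eta<\frac12$ and the parameters are integers, $y'_s\ge y_{k(s)}$, with strict inequality if k(s) > K.

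Disjointness on the spine gives $\sigma_s+y'_s<\sigma_{s+1}+3\eta$, and hence $\sigma_s+y'_s\le\sigma_{s+1}$. By (1),

$$\sigma_N+y'_N\ \ge\ y'_1+\dots+y'_N\ >\ NA .$$

No type satisfies this inequality. By Lemma 1.1, r is feasible. □

To allow $\ell>2N-1$, attach $\ell-2N+1$ further legs of length 3A at the spine point 0. Give each of them one job with both end points at its leaf and with radius r. For $1\le r\le 2A$ each new region is disjoint from all others, so Lemma 2.1 remains true.

EXAMPLE. For K = 2 we have B = 7, A = 49 and $W_1=(21,70)$.

| ω | $(y_1,\dots,y_4)$ | $c_2$ | $W_2$ |
|---|---|---|---|
| 00 | (49, 49, 49, 49) | 49 | (45, 52) |
| 01 | (49, 47, 50, 50) | 50 | (45, 52) |
| 10 | (28, 56, 56, 56) | 56 | (52, 59) |
| 11 | (28, 54, 57, 57) | 57 | (52, 59) |

The radius of $j_1$ reveals $\omega_1$, and with it the interval in which $j_2$ can be recognized.

## 3. A LOWER BOUND RESULT

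A *query of width* κ names a set J of at most κ jobs and a closed set $U\subseteq\mathbb R\times\mathbb R^J$ which is preserved under increasing any coordinate. The answer is the least r such that

$$\big(r,(\rho_j(r))_{j\in J}\big)\in U,$$

together with the radii $\rho_j(r)$ for $j\in J$. If no r qualifies, the answer is +∞. If every r qualifies, it is −∞.

Every evaluation is obtained from one query of width 2, by a condition of the form $\rho_i\ge t$, $r\ge t$ or $\rho_i+\rho_j\ge t$.

We choose an instance of Section 2 at random. The string ω is uniform. Independently of ω, for k = 1,…,K, the job $j_k$ is uniform among the local jobs on legs that contain none of $j_1,\dots,j_{k-1}$. Hiding each step of a chain in one of many functions is an idea used by CARMON, JAMBULAPATI, JIN & SIDFORD [1] for convex minimax problems in high dimension.

**LEMMA 3.1.** *Let $\theta=\kappa/(Kw)\le\frac18$. A deterministic algorithm making at most Q queries of width κ outputs $r^*$ with probability at most $(3/4)^Ke^{8\theta Q}$.*

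PROOF. Let $D_k=(\omega_1,j_1,\dots,\omega_k,j_k)$. Let $I_k$ be the instance in which $j_1,\dots,j_k$ are delayed and all other local jobs have radius r. Then $I_k$ is determined by $D_k$, and $I_K$ is the true instance.

We follow the run with a counter k, initially 0. At query number t, with job set J, compute its answer r in $I_k$. Suppose that some $k'>k$ satisfies

$$j_{k'}\in J\quad\text{and}\quad r\in W_{k'}. \tag{4}$$

Then take the least such k′, record the pair (t,k′), set k = k′, and examine the same query again.

When no k′ satisfies (4), the answer in $I_k$ is the true answer. Indeed, by (3) the true radii of J agree with those of $I_k$ at r, and they are nowhere larger. So r qualifies in the true instance and no smaller value does. Infinite answers agree as well, because the true radii are nowhere larger and the two instances coincide for negative arguments.

The record of the run is a sequence

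$$\tau=\big((t_1,k_1),\dots,(t_H,k_H)\big),\qquad 1\le t_1\le\dots\le t_H\le Q,\quad 0=k_0<k_1<\dots<k_H\le K.$$

Fix any sequence τ of this form. In the *τ-run*, query t is answered in $I_{k_h}$, where h is the last index with $t_h\le t$, or h = 0 if there is none. Whenever the record is τ, the τ-run is the true run.

In the τ-run, query $t_h$ and its answer r in $I_{k_{h-1}}$ are determined by $D_{k_{h-1}}$. Let $E_h$ be the event that this query exists and satisfies (4) with $k'=k_h$. This event is determined by $D_{k_h}$.

By (2), at most one choice of the bits strictly between positions $k_{h-1}$ and $k_h$ puts r in $W_{k_h}$. Given $D_{k_h-1}$, the job $j_{k_h}$ is uniform on at least Kw jobs. Hence

$$\Pr[E_h\mid D_{k_{h-1}}]\le\theta\,2^{-(k_h-k_{h-1}-1)}.$$

The output of the τ-run is determined by $D_{k_H}$. By Lemma 2.1 it is correct for at most one ω, and so with conditional probability at most $2^{-(K-k_H)}$. Multiplying these bounds gives

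$$\Pr[\text{the record is }\tau\text{ and the output is correct}]\le(2\theta)^H2^{-K}.$$

There are $\binom{Q+H-1}{H}\binom KH$ sequences of length H, and $\binom KH\le 2^H(3/2)^K$ by the binomial theorem. The probability of success is therefore at most

$$\Big(\frac34\Big)^K\sum_{H\ge0}\binom{Q+H-1}{H}(4\theta)^H=\Big(\frac34\Big)^K(1-4\theta)^{-Q}\le\Big(\frac34\Big)^Ke^{8\theta Q}.\qquad\square$$

A *caterpillar* is a path with pendant edges.

**THEOREM 3.2** (Lower Bound). *There is a constant ε > 0 such that the following holds for all sufficiently large m, all $1\le\ell\le m/2$ and all $1\le\kappa\le m/64$. Suppose that a randomized algorithm uses queries of width κ and computes $r^*$ with probability at least 2/3 on every instance. Then on some instance its expected number of queries is at least*

$$\varepsilon\,\frac m\kappa\,\min\{\ell,\log m\}.$$

*This holds already on caterpillars with O(m) vertices. In particular, $\Omega(m\min\{\ell,\log m\})$ evaluations are necessary.*

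PROOF. Let the expected number of queries be at most $\bar Q$ on every instance, and stop the algorithm after $Q=\lfloor12\bar Q\rfloor$ queries. It still succeeds with probability at least 7/12. For any distribution of instances, we can fix its random choices so that the resulting deterministic algorithm succeeds with probability at least 7/12. Put

$$K=\min\{\lfloor(\ell+1)/4\rfloor,\ \lfloor\tfrac14\log_2m\rfloor\}.$$

<u>Case 1.</u> K ≥ 6. Use the instances of Section 2 with $\ell-4K+1\le m/2$ further legs. There are $K8^K\le m^{3/4}\log_2m$ spine jobs. Take w as large as possible subject to having at most m jobs, and reach exactly m by duplicating a spine job.

For large m we have $2Kw\ge m/4$, so $\theta\le8\kappa/m\le\frac18$. If $\kappa Q\le mK/400$, Lemma 3.1 bounds the probability of success by

$$\big(\tfrac34e^{0.16}\big)^K<0.9^6<\tfrac7{12}.$$

Hence $\kappa Q>mK/400$.

<u>Case 2.</u> K < 6. Now $\min\{\ell,\log m\}$ is bounded. Take an edge (z,z′) of length 1. Put one job at z′, m−ℓ jobs at z, and ℓ−1 jobs at the leaves of separate long pendant edges. All these jobs have p = q and radius r. With probability ½, change the radius of a uniformly chosen job at z to r/2. This changes $r^*$ from 1/2 to 2/3.

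On the unchanged instance the algorithm names at most κQ jobs. It therefore succeeds with probability at most $\frac12+\kappa Q/(2(m-\ell))$. Hence $\kappa Q\ge m/12$. □

**COROLLARY 3.3.** *Let R ≥ 1. Theorem 3.2 holds with the same ε if all cost functions are convex and piecewise linear, and $r^*$ has only to be approximated within a factor R.*

PROOF. For given m and ℓ the proof uses finitely many instances, all with piecewise linear costs and positive optima. Let Γ bound the ratio of any two slopes of these costs. Choose a convex, piecewise linear, increasing bijection ψ of ℝ with ψ(0) = 0 and with two further properties:

- its slope grows by a factor at least Γ at every value that some $f_i$ takes at one of its breakpoints;
- the images of any two distinct optima differ by a factor greater than R².

Both are obtained by choosing the slopes large enough from left to right.

The functions $\psi\circ f_i$ are convex, and the new optimum is $\psi(r^*)$. An approximation within a factor R determines it exactly. A query U to the new instance amounts to the query $\{(r,x)\mid(\psi(r),x)\in U\}$ to the old one. □

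## 4. THE ROUND-TRIP COVERING PROBLEM

From now on, running times refer to a real RAM on which an evaluation takes unit time. We write α(m) for the inverse Ackermann function.

An optimal set of depots can be chosen in the subtree spanned by the end points of the jobs. We pass to this subtree and suppress the vertices of degree two that are not end points. Using edges of length zero, we make all degrees at most three. The resulting tree has O(m) vertices. We root it and prepare it for constant time lowest common ancestor (lca) queries [6]. All this takes O(n+m) time. Let $a_i=\operatorname{lca}(p_i,q_i)$.

Given $r\ge r_0$, we evaluate the m radii $\rho_i=\rho_i(r)$ and seek the fewest depots meeting all regions. We use the greedy rule of [7] with less bookkeeping.

The vertices are processed in postorder. Let b(v) be the distance from v to the nearest depot in its subtree when v is processed, or ∞ if there is none. A job may be *pending* at v, and then its *slack* is $\rho_i-d(a_i,v)$. Of the pending jobs we store only one with least slack, the *representative*.

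**Algorithm** (processing a vertex v):

Step 1: Compute b(v), and take over the jobs passed up by the children of v.

Step 2: Make each job with $a_i=v$ pending, unless a depot in the subtree of v serves it. Choose the representative among these new pending jobs and the representatives passed up.

Step 3: If its slack is at least b(v), discharge all pending jobs.

Step 4: Suppose that pending jobs remain. If v is the root, place a depot at v. Otherwise, if the least slack is smaller than the length of the edge above v, place a depot on that edge at this distance from v and discharge all pending jobs. In the remaining case, pass them to the parent.

**LEMMA 4.1.** *The algorithm finds a minimum set of depots in O(mα(m)) time. Each depot is determined by r and one job i: it lies at distance $\rho_i(r)$ above $a_i$, or at the root if the root is nearer.*

PROOF. Slacks are nonnegative, and a pending job is served by every point whose distance from v is at most its slack. So all jobs are served.

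We claim that a representative which survives Step 3 is served by no depot in the subtree of v. For a new job this is the condition in Step 2. A representative passed up by a child is, by induction, served by no depot in that child's subtree, and the connecting edge carries no depot. Any other depot in the subtree of v is reached through v and is at distance at least b(v) from v, which exceeds the slack. This proves the claim.

Suppose that depots $x_i$ and $x_j$ are placed, in this order, for representatives i and j at vertices v and v′. The region $T_i$ lies at or below $x_i$. All jobs pending at v were discharged, so $a_j$ is outside the subtree of v. If $T_j$ met $T_i$, it would therefore contain $x_i$. Since $T_j$ lies at or below $x_j$, the depot $x_i$ would be in the subtree of v′, contrary to the claim. So the regions that cause depots are disjoint, and the number of depots is minimum.

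To implement Step 2, label the edge above each processed vertex u with 0 if it carries a depot, and with b(u) otherwise. The distance from $SP_i$ to the nearest depot in the subtree of $a_i$ is the minimum of $b(a_i)$ and the labels on $SP_i$. We thus need O(m) operations of two kinds: linking the root of a processed subtree to its parent, and finding the least label between a vertex and its current root. By TARJAN [13] these take O(mα(m)) time in total. The remaining work is linear. □

We call this algorithm a *test* of r. Values below $r_0$ are rejected at once.

## 5. THE ROUND-TRIP ℓ-CENTER PROBLEM

Our first algorithm combines random sampling of candidate values, as in MATOUŠEK [9], with a representation of tree distances by sorted lists, as in FREDERICKSON & JOHNSON [5].

Put $d^\uparrow(x,y)=d(x,\operatorname{lca}(x,y))$. This is the length of the upward part of the path from x to y. So for $\Delta\in\{d,d^\uparrow\}$,

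$$\Delta(x,y)=\Delta(x,o)+\Delta(o,y)\quad\text{whenever the vertex } o \text{ is on the path from } x \text{ to } y. \tag{5}$$

The *marks* of job i are the pairs (i,x) with $x\in\{a_i,p_i,q_i\}$.

**LEMMA 5.1.** *If $d_{ij}>0$, then, possibly after exchanging i and j, we have $d_{ij}=\Delta(x,y)$ for some marks (i,x), (j,y) and some $\Delta\in\{d,d^\uparrow\}$.*

PROOF. If neither of $a_i,a_j$ is an ancestor of the other, then $d_{ij}=d(a_i,a_j)$. Otherwise let $a_j$ be an ancestor of $a_i$. Since $SP_j$ avoids $a_i$, it avoids the subtree of $a_i$. The path connecting $SP_i$ to $SP_j$ then runs upward from $a_i$ to the deeper of $\operatorname{lca}(a_i,p_j)$ and $\operatorname{lca}(a_i,q_j)$. □

We decompose the tree recursively by deleting a *splitting vertex* from each component. A component with at most two boundary edges is split at a centroid. Its parts have at most half as many vertices and at most three boundary edges. A component with three boundary edges is split at the median of their inner ends, and its parts have at most two boundary edges. There are O(log m) levels, each component has at most three parts, and the construction takes O(m log m) time.

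For each component with splitting vertex o, each $\Delta\in\{d,d^\uparrow\}$ and each ordered pair of marks (i,x), (j,y) in the component, consider the equation

$$\rho_i(r)+\rho_j(r)=\Delta(x,o)+\Delta(o,y). \tag{6}$$

There are $M=O(m^2\log m)$ equations, which we keep implicit. Each is solved by one evaluation. Any two vertices lie in a component whose splitting vertex is on the path between them. By (5) and Lemma 5.1, $r^*$ is therefore $r_0$ or the root of an equation (6).

**Algorithm:**

Step 1: Test $r_0$. If it is feasible, return it.

Step 2: Solve m equations (6), drawn uniformly and independently. By binary search find the largest infeasible value $r^-$ and the smallest feasible value $r^+$ among $r_0$ and these roots. If none is feasible, put $r^+=\infty$.

Step 3: List and solve all equations (6) with a root in $(r^-,r^+)$.

Step 4: By binary search find and return the smallest feasible value among $r^+$ and these roots.

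**THEOREM 5.2.** *The algorithm always returns $r^*$. In expectation it makes O(m log m) evaluations and takes $O(n+m\,\alpha(m)\log m)$ time.*

PROOF. Correctness follows from the preceding remarks. With median selection, each binary search takes O(log m) tests and additional time linear in the number of values.

Order the equations with root at least $r^*$ by increasing root. The expected number that precede the first sampled one is at most $\sum_{t=1}^{M}(1-t/M)^m\le M/(m+1)$. The same holds for the roots below $r^*$, taken in decreasing order. So Step 3 lists O(m log m) equations in expectation.

It remains to produce this list. We evaluate all radii at $r^-$ and, if it is finite, at $r^+$. For a fixed component and a fixed Δ, give the first and second mark of (6) the keys

$$g^\pm=\rho_i(r^\pm)-\Delta(x,o),\qquad h^\pm=\rho_j(r^\pm)-\Delta(o,y).$$

The root lies in $(r^-,r^+)$ exactly when $g^-+h^-<0<g^++h^+$. The second inequality is omitted if $r^+=\infty$.

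Suppose that the marks are sorted by each key. Keep the second marks in a linked list in order of increasing $h^-$, and go through the first marks in order of decreasing $g^+$. For each first mark, delete the second marks with $g^++h^+\le0$, using the order by $h^+$. Then report the initial part of the list on which $g^-+h^-<0$. This takes time linear in the number of marks and reported pairs.

The sorted orders are obtained by merging. Let z be a vertex outside a component. By (5), the order of the component's marks by a key taken with respect to z depends only on the boundary edge leading to z. For each kind of key we store these at most three orders. The orders needed for a component, including those with respect to o, are merges of stored orders of its parts with the marks at o. The marks at each vertex are sorted by radius beforehand. Merging costs O(m) per level, and hence O(m log m) in all. □

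For small ℓ we use the sampling scheme of CLARKSON [3], with a set of ℓ+1 disjoint regions in the role of a basis.

**THEOREM 5.3.** *There is a randomized algorithm, running in expected polynomial time, which always returns $r^*$ and makes $O(m\min\{\ell,\log m\})$ evaluations in expectation.*

PROOF. By Theorem 5.2 we may assume that $\ell\le\log m$. Let G consist initially of a job attaining $r_0$, and perform the following round ℓ+2 times.

Form a sample S by taking each job independently with probability $m^{-1/2}$. Compute the optimum r of the jobs $G\cup S$ by Theorem 5.2. Compute depots X for these jobs by Lemma 4.1, always on the same rooted tree. Evaluate all m radii at r, and add to G every job not served by X.

We return the largest r found. In every round $r_0\le r\le r^*$. If $r^*>r_0$, then by Lemma 1.1 and monotonicity some set of ℓ+1 jobs has disjoint regions for all values in $[r_0,r^*)$. In a round with $r<r^*$, the set X misses one of these jobs. That job is not yet in G and is added to it. Hence at most ℓ+1 rounds have $r<r^*$, and the answer is correct.

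There are at most m² possible values of r, and by Lemma 4.1 at most $m^\ell$ possible sets X for each. Suppose that a fixed pair (r,X) leaves more than $(\ell+5)\sqrt m\ln m$ jobs unserved. It can arise only if S avoids all these jobs, which has probability at most $m^{-\ell-5}$. Also $|S|\le2\sqrt m$ except with probability $e^{-\sqrt m/3}$.

Thus, with probability $1-O(m^{-2})$, every subproblem has $O(\sqrt m\log^3m)$ jobs. Such a subproblem costs O(m) evaluations in expectation, and any subproblem costs O(m log m). The expected total is O(ℓm). □

If only evaluations are counted, the bound O(m log m) does not require randomness. We use the following known result (see LI, LONG & SRINIVASAN [8]). A set system of VC-dimension at most D on a finite set E has a multiset E′ of O(D) elements such that every set of the system occupies the same fraction of E′ as of E, up to an error of 1/8.

**THEOREM 5.4.** *There is a deterministic algorithm, not necessarily polynomial in time, which computes $r^*$ with O(m log m) evaluations.*

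PROOF. Test $r_0$, and suppose that it is infeasible. We maintain $r^-<r^*\le r^+$, starting from $r_0$ and ∞. The set $E=\{\{i,j\}\mid r^-<\beta_{ij}<r^+\}$ is known from the radii evaluated in earlier tests.

The sets $\{\{i,j\}\in E\mid x_i+x_j\ge d_{ij}\}$ with $x\in\mathbb R^m$ are cut out by homogeneous halfspaces in $\mathbb R^{m+1}$. They therefore have VC-dimension at most m+1. Taking $x=(\rho_i(r))_i$ shows that they include all sets $\{\beta_{ij}\le r\}$, and hence all sets $\{\beta_{ij}<r\}$.

Find E′ by exhaustive search, which needs no evaluations. Compute $\beta_{ij}$ on E′ and test a median r of these values. At least 3/8 of E has $\beta_{ij}\le r$, and at least 3/8 has $\beta_{ij}\ge r$. So O(m) evaluations reduce |E| to at most 5/8 of its size. After O(log m) rounds E is empty, and $r^*=r^+$. □

## 6. INTERPRETATION OF THE BOUNDS

For cost functions accessed through evaluations we have obtained the following.

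(1) For $1\le\ell\le m/2$, the optimal expected number of evaluations is $\Theta(m\min\{\ell,\log m\})$.

(2) For $\log m\le\ell\le m/2$, it is Θ(m log m) for deterministic and randomized algorithms alike. In this range the running time of Theorem 5.2 is optimal up to the factor α(m).

The m radii at a value r decide whether r is feasible. By Lemma 1.1 they even decide whether $r=r^*$, since they show which regions meet just below r. Thus Kolen's duality certifies an optimum with O(m) evaluations, while in the range (2) finding it takes a logarithmic factor more.

Solving the center problem for a set J of jobs is a single query of width |J|. So in the range (2), even a subroutine that solves any subproblem of m/64 jobs has to be called Ω(log m) times.

The construction uses the round trips in an essential way. If $p_i=q_i$, a region containing a vertex of degree three extends equally far in at least two of the three directions. The regions of our spine jobs have three independent extents, and this is what lets them perform an addition.

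We do not know whether the lower bound holds when $p_i=q_i$ for all i. We have not determined the deterministic complexity for ℓ = o(log m), and the lower bound says nothing about explicitly given linear costs.

## REFERENCES

[1] CARMON, Y., A. JAMBULAPATI, Y. JIN & A. SIDFORD, *Thinking inside the ball: near-optimal minimization of the maximal loss*, Proc. 34th Conference on Learning Theory (2021).

[2] CHAN, T.M., *Geometric applications of a randomized optimization technique*, Discrete Comput. Geom. 22 (1999), 547-567.

[3] CLARKSON, K.L., *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM 42 (1995), 488-499.

[4] FREDERICKSON, G.N., *Parametric search and locating supply centers in trees*, Proc. WADS, Lecture Notes in Comput. Sci. 519 (1991), 299-319.

[5] FREDERICKSON, G.N. & D.B. JOHNSON, *Finding k-th paths and p-centers by generating and searching good data structures*, J. Algorithms 4 (1983), 61-80.

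[6] HAREL, D. & R.E. TARJAN, *Fast algorithms for finding nearest common ancestors*, SIAM J. Comput. 13 (1984), 338-355.

[7] KOLEN, A., *Duality and the nonlinear round-trip ℓ-center and covering problems on a tree*, Report BW 123/80, Mathematisch Centrum, Amsterdam, 1980. Journal version: *The round-trip p-center and covering problem on a tree*, Transportation Sci. 19 (1985), 222-234.

[8] LI, Y., P.M. LONG & A. SRINIVASAN, *Improved bounds on the sample complexity of learning*, J. Comput. System Sci. 62 (2001), 516-527.

[9] MATOUŠEK, J., *Randomized optimal algorithm for slope selection*, Inform. Process. Lett. 39 (1991), 183-187.

[10] MEGIDDO, N., *Applying parallel computation algorithms in the design of serial algorithms*, J. ACM 30 (1983), 852-865.

[11] TAMIR, A. & N. HALMAN, *One-way and round-trip center location problems*, Discrete Optim. 2 (2005), 168-184.

[12] TANSEL, B.C., R.L. FRANCIS, T.J. LOWE & M.L. CHEN, *Duality and distance constraints for the nonlinear p-center problem and covering problem on a tree network*, Oper. Res. 30 (1982), 725-744.

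[13] TARJAN, R.E., *Applications of path compression on balanced trees*, J. ACM 26 (1979), 690-715.

[14] WANG, H. & J. ZHANG, *An O(n log n)-time algorithm for the k-center problem in trees*, SIAM J. Comput. 50 (2021), 602-635.
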